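# Second-order conditions for state-constrained quasilinear parabolic PDEs: rough data, unbounded controls, and two counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of $\partial_t y-\nabla\cdot\xi(y)\mu\nabla y=Bu$ with a Tikhonov term and pointwise state constraints. Positivity of the Hessian of the Lagrangian on the critical cone is shown to imply quadratic growth without two-norm gap, even if the control bounds are one-sided or absent. The result holds in every dimension $d\ge2$, on Gröger regular domains with volume-preserving charts and mixed boundary conditions, for measurable $\mu$ and bounded, uniformly positive $\xi$ with locally Hölder derivative. It covers distributed and Neumann boundary controls. It also covers time-dependent controls whose actuators are measures of growth order greater than $d-1$, or nonnegative measures of growth order greater than $d-2$ that never meet both contact sets at the same time. Two examples show that the conclusion can fail for a sign-changing boundary actuator, and for a control bound that is infinite on only part of the domain.

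## 1. Introduction

This paper concerns second-order sufficient optimality conditions (SSCs) for a quasilinear parabolic control problem whose state is constrained at every point of the space-time cylinder. We prove such conditions for rough data and possibly unbounded sets of controls, and we exhibit two situations in which they fail.

Multipliers for pointwise state constraints are measures. The usual second-order analysis therefore needs linearized states that are continuous for all directions in $L^2$. For semilinear parabolic equations this led to results in one space dimension [6, 23] or for purely time-dependent controls [13]. Distributed controls in dimensions two and three were treated by Krumbiegel and Rehberg [18], with optimality in $L^\infty$, and by Casas, Mateos and Rösch [7], with optimality in $L^2$ under finite control bounds. In these dimensions both papers require coercivity on an enlarged critical cone, as does the recent work [5] on reaction-diffusion systems. For quasilinear equations without state constraints we refer to [3, 4].

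The closest earlier work is that of Hoppe and Neitzel [17]. They derive first-order necessary conditions (FONs) for rough data. Their SSCs for pointwise state constraints [17, Theorem 5.12] require $d\le3$, a $C^{1,1}$-domain, Dirichlet conditions, Lipschitz continuous $\mu$, and bounded, purely time-dependent controls with actuators in $L^p$, $p>d$. If a control bound is missing, they obtain growth only on a neighborhood in a stronger norm [17, Section 6.3].

Our main result, Theorem 5.2, contains [17, Theorem 5.12] and removes this two-norm gap. Each control bound may be a function in the control space or identically infinite, and quadratic growth holds for all feasible controls whose states are close to the reference state in $L^1$. The data may be rough, the dimension $d\ge2$ is arbitrary, and the cone is not enlarged. Distributed and Neumann boundary controls are allowed. Time-dependent boundary controls are allowed if their profiles are nonnegative and satisfy a separation condition, which is automatic for one-sided state constraints.

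Two of these restrictions cannot be dropped. Theorem 6.1 shows that the conclusion can fail for a bounded, sign-changing boundary profile. In particular, [17, Theorem 5.12] does not extend to the whole rough setting of that paper. Theorem 6.2 shows that a true two-norm gap can occur if a control bound is infinite on a proper subset. We do not prove second-order necessary conditions.

Without control bounds, controls that are close in $L^2$ can have states that are far apart in $L^\infty$, so a Taylor expansion is not available. We prove a Gaussian bound for the difference of two states that is uniform in one of the two controls. It allows us to cut off the large values of a control while decreasing the Lagrangian. The remaining part is expanded in a Hilbert space weighted by the heat potential of the multiplier.

Several tools are borrowed. We use the Kirchhoff transform, Levi's parametrix method [15], a product inequality for Gaussians as in Zhang [24], and an analyticity argument in the spirit of Davies [12]. The final contradiction argument follows [6, 8, 17]. Strongly active control constraints were already used to absorb error terms in [18, 23], and neighborhoods of the state were considered in [9]. A related reduction to bounded controls, for semilinear problems without state constraints, appears in [10].

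Section 2 introduces the problem and proves the Gaussian bound. Section 3 treats the linearization and the multipliers, and Section 4 the second-order expansion. The SSCs are proved in Section 5, and Section 6 contains the counterexamples.

**Notation.** Let $I=(0,T)$ and $Q=I\times\Omega$. For $X=(t,x)$ and $X'=(t',x')$ we write
$$\tau=t-t',\qquad \varrho=\varrho(X,X')=|t-t'|+|x-x'|^2,$$
and $Q_r(X)=\{X'\in\overline Q:|t-t'|<r^2,\ |x-x'|<r\}$. The space $\mathcal C^\beta$ consists of the functions on $\overline Q$ with $|w(X)-w(X')|\le[w]_\beta\,\varrho^\beta$. The space $\mathcal M^\beta$ consists of the signed measures with $|f|(Q_r(X))\le\|f\|_{\mathcal M^\beta}\,r^{d+2\beta}$ for all $X$ and $r$.

A *kernel* is a function $E(X,X')$ that vanishes for $\tau\le0$. We put
$$Ef(X)=\int E(X,X')\,df(X'),\qquad E^*f(X')=\int E(X,X')\,df(X),$$
and identify functions on $Q$ with measures through their Lebesgue density. A product of two kernels is their composition, whereas factors depending only on $\tau$ or $\varrho$ act by multiplication. Finally,
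$$\Phi_c(X,X')=\tau^{-d/2}e^{-c|x-x'|^2/\tau}\qquad(\tau>0).$$

## 2. Model problem and state equation

### 2.1. Model problem and assumptions

We consider
$$\min_{y\in Y_{\rm ad},\,u\in U_{\rm ad}}\ \frac12\|y-y_d\|_{L^2(Q)}^2+\frac\gamma2\|u\|_{L^2(\Lambda)}^2 \tag{OCP}$$
subject to
$$\partial_ty-\nabla\cdot\xi(y)\mu\nabla y=Bu,\qquad y(0)=y_0. \tag{SE}$$

**Assumption 2.1.**

1. $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded domain, $\Gamma_N\subset\partial\Omega$ is relatively open, and $\Gamma_D=\partial\Omega\setminus\Gamma_N$. The set $\Omega\cup\Gamma_N$ is Gröger regular [16] with volume-preserving charts. The boundary conditions are encoded in the space $V$ of $W^{1,2}(\Omega)$-functions vanishing on $\Gamma_D$.
2. $\mu:\Omega\to\mathbb R^{d\times d}$ is measurable, bounded and uniformly elliptic. The function $\xi\in C^1(\mathbb R)$ has a locally Hölder continuous derivative, and $0<\xi_\bullet\le\xi\le\xi^\bullet$.
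3. $\gamma>0$, and $y_d\in L^\infty(I,L^q(\Omega))$ with $q\ge2$, $q>d/2$. The function $y_0$ is Hölder continuous on $\overline\Omega$ and vanishes on $\Gamma_D$.
4. $Y_{\rm ad}=\{y\in C(\overline Q):y_a\le y\le y_b\}$, where $y_a<y_b$ and each bound is continuous or identically infinite. Moreover, $y_a<0<y_b$ on $\overline I\times\Gamma_D$ and $y_a(0,\cdot)<y_0<y_b(0,\cdot)$ on $\overline\Omega$.

A control is a tuple $u=(u_0(t,x),u_1(t),\dots,u_m(t))$, and
$$Bu=\sum_{i=0}^m u_i\,dt\otimes b_i$$
with finite signed Borel measures $b_i$ on $\Omega\cup\Gamma_N$, where $b_0\ge0$ may be zero. The measure space $\Lambda$ is the disjoint union of $\Lambda_0=(I\times\overline\Omega,dt\otimes b_0)$ and $\Lambda_i=(I,dt)$, $1\le i\le m$. We write $\|\cdot\|$ for the norm of $L^2(\Lambda)$, and $|B|$ for the operator formed with the measures $|b_i|$.

**Assumption 2.2.**

1. Each $b_i$ has a growth order $\kappa_i\le d$, that is, $|b_i|(\mathbb B_r(x))\le Cr^{\kappa_i}$ for all balls. Each index is assigned one of two types:
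   - *monotone*: $b_i\ge0$ and $\kappa_i>d-2$;
   - *regular*: $i\ge1$ and $\kappa_i>d-1$.
2. $U=\prod_iL^{s_i}(\Lambda_i)$, where $2\le s_i<\infty$, $s_i=2$ for regular $i$, and
$$(\kappa_0+2)(1-1/s_0)>d,\qquad \kappa_i+2(1-1/s_i)>d\quad(i\ge1).$$
3. $U_{\rm ad}=\{u\in U:u_a\le u\le u_b\}$, where $u_a\le u_b$. For each $i$, either $u_{a,i}\in L^{s_i}(\Lambda_i)$ or $u_{a,i}\equiv-\infty$, and either $u_{b,i}\in L^{s_i}(\Lambda_i)$ or $u_{b,i}\equiv+\infty$.

We denote by $\Lambda_+$ the union of the $\Lambda_i$ with monotone index.

**Example 2.3.**

1. Distributed control on a measurable subset of $\Omega$ corresponds to $\kappa_0=d$ and $s_0>1+d/2$.
2. Neumann boundary control corresponds to $\kappa_0=d-1$ and $s_0>d+1$.
3. A time-dependent control with $b_i\in L^p(\Omega)$, $p>d$, is regular. One with a boundary profile $0\le f_i\in L^p(\Gamma_N)$, $p>d-1$, is monotone.

Assumptions 2.1 and 2.2 are in force until the end of Section 5.

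### 2.2. Linear equations

Let $f\in\mathcal M^\beta$, let $0\le\beta'<\beta$, and let $J$ be an interval of length $\delta\le T$. Then
$$\int_{\{t'\in J,\ \tau>0\}}\tau^{-\beta'}\bigl(1+\Phi_c(X,X')\bigr)\,d|f|(X')\le C\|f\|_{\mathcal M^\beta}\,\delta^{\beta-\beta'}. \tag{2.1}$$
Indeed, covering by cylinders of radius $r$ shows that a time slab of length $r^2$ on which $\tau\ge r^2$ contributes at most $C\|f\|_{\mathcal M^\beta}r^{2\beta-2\beta'}$. A dyadic decomposition gives (2.1). The same estimate holds for integration in $X$.

We put $A=-\nabla\cdot\mu\nabla:V\to V^*$ and use the following classical facts.

**Proposition 2.4.** *Let $M(t,x)$ be measurable, bounded and uniformly elliptic. The operator $\partial_t-\nabla\cdot M\nabla$ with form domain $V$ has a Green function $\mathcal G$. On $\{\tau>0\}$ it is continuous, solves the homogeneous equation in $X$, and solves the adjoint equation in $X'$. The following statements hold on bounded time intervals, with constants that depend on $M$ only through its ellipticity bounds.*

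1. *There are $c_0,\beta_0>0$ such that $0\le\mathcal G\le C\Phi_{c_0}$ and, for $0<\beta\le\beta_0$,*
$$|\mathcal G(X_1,X')-\mathcal G(X_2,X')|\le C\varrho(X_1,X_2)^\beta\sum_{l=1}^2(\tau^{-\beta}\Phi_{c_0})(X_l,X').$$
2. *A solution of the homogeneous equation that starts, at any time, from Hölder data vanishing on $\Gamma_D$ is Hölder continuous up to that time. Its exponent and norm are controlled by those of the data.*
3. *Let $k_\tau(x,x')$ be the kernel of $e^{-\tau A}$. For $\eta>0$ there are $C,c_1>0$ such that, if $\operatorname{dist}(x,\Gamma_D)\ge\eta$, then*
$$k_{\tau'}(x,x')\le Ck_\tau(x,x')\quad(\tau/2\le\tau'\le\tau),\qquad \Phi_{c_1}(X,X')\le C\bigl(1+k_\tau(x,x')\bigr).$$

The Gaussian upper bound is due to Aronson [1]; see [11] for boundary conditions. The Hölder statements follow from it and from the local estimates in [19, Section III.10]. These estimates carry over to our geometry by the volume-preserving charts and even reflection across $\Gamma_N$, as in [21]; see also [14] for the autonomous case. Part 3 consists of Moser's Harnack inequality [22] and Aronson's local lower bound [1], applied in the interior or after the same reflection. Away from the diagonal the lower bound is trivial because of the summand $1$.

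### 2.3. Control-to-state map

By Hölder's inequality we can fix $\alpha\in(0,1/8]$ such that $B$ and $|B|$ map $U$ boundedly into $\mathcal M^{3\alpha}$ and $y_d\in\mathcal M^{3\alpha}$. We also require that, for coefficients $\sigma\mu$ with $\xi_\bullet\le\sigma\le\xi^\bullet$, Proposition 2.4.1 holds with $\beta=2\alpha$ and the homogeneous solutions starting from $y_0$ are bounded in $\mathcal C^{2\alpha}$.

Since $\kappa_i>d-2$, the trace inequality $\|\varphi\|_{L^2(|b_i|)}\le C\|\varphi\|_V$ holds for $\varphi\in V\cap C(\overline\Omega)$ [20, Section 1.4]. Hence $B$ is also bounded from $L^2(\Lambda)$ to $L^2(I,V^*)$. Solutions of (SE) are understood in the energy space $L^2(I,V)\cap W^{1,2}(I,V^*)$.

**Lemma 2.5.** *For $u\in U$, equation (SE) has a unique solution $S(u)$. It is bounded in the energy space in terms of $\|u\|$, and in $\mathcal C^{2\alpha}$ in terms of $\|u\|_U$. If $Bu\le B\tilde u$, then $S(u)\le S(\tilde u)$.*

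*Proof.* Freeze the argument of $\xi$. The energy estimate, the Aubin–Lions lemma and Schauder's theorem in $L^2(Q)$ then give a solution. Every solution solves a linear equation with $M=\xi(y)\mu$, so Duhamel's formula, Proposition 2.4 and (2.1) give the Hölder bound.

For the comparison we argue as in [2]. Let $y,\tilde y$ be solutions and $w=y-\tilde y$. Test the difference of the equations with $\psi_\delta'(w)=\min(w^+,\delta)/\delta$, where $\psi_\delta(0)=0$. Young's inequality gives
$$\int_\Omega\psi_\delta(w(t))\,dx\le C\delta\|\nabla\tilde y\|_{L^2(Q)}^2 .$$
Letting $\delta\to0$ yields $w\le0$. This also proves uniqueness. ∎

We write $j(u)$ for the reduced objective and call $u\in U_{\rm ad}$ *feasible* if $S(u)\in Y_{\rm ad}$. The constant in the next estimate does not depend on $u$, which is what will allow us to dispense with control bounds.

**Proposition 2.6.** *There is $c>0$ with the following property. For each $M_0$ there is $C$ such that*
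$$|S(u)-S(\tilde u)|\le C\,\Phi_c|B(u-\tilde u)|\quad\text{on }\overline Q$$
*for all $u,\tilde u\in U$ with $\|\tilde u\|_U\le M_0$.*

*Proof.* Put $y=S(u)$, $\tilde y=S(\tilde u)$, $w=y-\tilde y$ and $f=B(u-\tilde u)$. Then
$$\partial_tw-\nabla\cdot\xi(y)\mu\nabla w=f+\nabla\cdot(\xi(y)-\xi(\tilde y))\mu\nabla\tilde y .$$
Since $\xi$ is bounded and locally Lipschitz, $|\xi(y)-\xi(\tilde y)|\le C|w|$ with $C$ depending only on $\|\tilde y\|_\infty$. Let $\mathcal G$ be the Green function for $\xi(y)\mu$. Test with $\mathcal G(X,\cdot)$ on $(0,t-\delta)$ and let $\delta\to0$, using Proposition 2.4.2. We obtain
$$|w|\le C\Phi_{c_0}|f|+\mathcal N|w|,\qquad \mathcal Ng(X):=C\int\Phi_{4c}(X,X')g(X')\,dm_X(X'). \tag{2.2}$$
Here $c=c_0/24$, and $m_X$ has the density $|\nabla_{x'}\mathcal G(X,\cdot)|\,|\nabla\tilde y|/\Phi_{4c}(X,\cdot)$ on $\{\tau>0\}$.

*Step 1: the measures $m_X$ are bounded in $\mathcal M^\alpha$.* Consider a cylinder $Q_r$ and a spatial cutoff $\chi$ supported in the ball of twice its radius. Test the equation for $\tilde y$ with $\chi^2(\tilde y-\ell)$ over the time interval of $Q_r$. Here $\ell=0$ if that ball meets $\Gamma_D$, and otherwise $\ell$ is the value of $\tilde y$ at the center. Since $|\tilde y-\ell|\le Cr^{2\alpha}$ there and $B\tilde u\in\mathcal M^\alpha$,
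$$\int_{Q_r}|\nabla\tilde y|^2\le Cr^{d+4\alpha}.$$
If $\tau\ge2r^2$ at the center of $Q_r$, testing the adjoint equation with $\chi^2\mathcal G(X,\cdot)$ and using the Gaussian bound gives
$$\int_{Q_r}|\nabla_{x'}\mathcal G(X,\cdot)|^2\le Cr^d\inf_{Q_r}\Phi_{4c}(X,\cdot)^2 .$$
Thus $m_X(Q_r)\le Cr^{d+2\alpha}$ for such cylinders.

In an arbitrary cylinder of radius $r$, the part where $\tau\ge r^2$ is covered by boundedly many cylinders of this kind with radius $r/2$. For $r'=2^{-n}r$, $n\ge1$, the part where $r'^2\le\tau<4r'^2$ is covered by $C(r/r')^d$ of them with radius $r'/2$. Summing over $n$ proves the claim.

*Step 2: absorption.* Let $t''<t'<t$, $\tau_1=t-t'$ and $\tau_2=t'-t''$. We have
$$\Phi_{4c}(X,X')\Phi_c(X',X'')\le C\Phi_c(X,X'')\bigl(\Phi_c(X,X')+\Phi_{c/4}(X',X'')\bigr). \tag{2.3}$$
For $\tau_2\ge\tau_1$ and for $\tau_2<\tau_1$ this follows, respectively, from
$$\frac{|x-x''|^2}{\tau_1+\tau_2}\le\frac{|x-x'|^2}{\tau_1}+\frac{|x'-x''|^2}{\tau_2},\qquad \frac{|x-x''|^2}{\tau_1+\tau_2}\le\frac{3|x-x'|^2}{\tau_1}+\frac{3|x'-x''|^2}{4\tau_2}.$$
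By Step 1 and (2.1), the $m_X$-integral of $e^{-L\tau_1}$ times the bracket in (2.3) is at most $C(\delta^\alpha+e^{-L\delta})$ for every $\delta\in(0,T]$. Choose $\delta$ small and then $L$ large, and put $\Psi=e^{L\tau}\Phi_c$. Then
$$\mathcal N\Psi(\cdot,X'')\le\tfrac12\Psi(\cdot,X''),\qquad \mathcal Ne^{Lt}\le\tfrac12e^{Lt}.$$
Induction in (2.2) gives $|w|\le2C\Psi|f|+2^{-n}\|w\|_\infty e^{Lt}$ for all $n$. Let $n\to\infty$. ∎

## 3. Linearization and FONs

We fix a feasible control $\bar u$ and put $\bar y=S(\bar u)$ and $\bar\sigma=\xi(\bar y)$.

### 3.1. Estimates for the heat kernel

Gaussian upper and lower bounds have different constants in the exponent, so they are too coarse for a comparison with the adjoint state. We therefore estimate the time derivatives $k^{(l)}$ of $k$ by $k$ itself. From now on $\Phi=\Phi_c$, with $c$ so small that Proposition 2.6 and (3.1) hold.

**Lemma 3.1.** *Let $0\le l\le3$, $0\le\beta\le1$ and $\sigma,\sigma'\in[\xi_\bullet,\xi^\bullet]$. If $c$ is small enough, then*
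$$\varrho^\beta\tau^l|k^{(l)}_{\sigma\tau}(x,x')|\le C\tau^\beta\Phi(X,X'). \tag{3.1}$$
*For $\varepsilon,\eta>0$ there are $\delta,C>0$ such that $\operatorname{dist}(x,\Gamma_D)\ge\eta$ and $|\sigma-\sigma'|\le\delta$ imply*
$$\varrho^\beta\tau^l|k^{(l)}_{\sigma\tau}(x,x')|\le C\tau^{\beta-\varepsilon}\bigl(1+k_{\sigma'\tau}(x,x')\bigr). \tag{3.2}$$

*Proof.* Put $\theta=\sigma'\tau$ and
$$F(\zeta)=\theta^{d/2}k_{\zeta\theta}(x,x')=\theta^{d/2}\int_\Omega k_{\theta/4}(x,\cdot)\,e^{-(\zeta-1/2)\theta A}k_{\theta/4}(\cdot,x').$$
The semigroup is analytic on $L^2(\Omega)$. Hence $F$ is holomorphic and uniformly bounded on a disc $|\zeta-1|<r_0$, where $r_0\le1/4$ depends only on $\mu$.

Suppose that $|F|\le m_0$ on the slit $(1-r_0,1]$. The harmonic measure of the slit in the slit disc tends to $1$ as $\zeta\to1$. By the two-constants theorem and Cauchy's estimates, for each $\varepsilon'\in(0,1)$ we have
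$$|F^{(l)}|\le Cm_0^{1-\varepsilon'}$$
on a disc about $1$ whose radius depends only on $\varepsilon'$ and $r_0$.

The choice $m_0=Ce^{-c_0|x-x'|^2/\theta}$, $\varepsilon'=1/2$ proves (3.1), since powers of $\varrho/\tau$ are absorbed by decreasing $c$. If $\operatorname{dist}(x,\Gamma_D)\ge\eta$, Proposition 2.4.3 allows $m_0=CF(1)$. This gives
$$\tau^l|k_{\sigma\tau}^{(l)}|\le C\tau^{-d\varepsilon'/2}k_{\sigma'\tau}^{1-\varepsilon'},$$
and hence (3.2) for $\beta=0$ and every $\varepsilon$. For $\beta>0$, use this case where $|x-x'|^2\le\tau^{1-\varepsilon/2}$. Elsewhere $\Phi$ is bounded, and (3.1) suffices. ∎

Let $Z(X,X')=k_{\bar\sigma(X)\tau}(x,x')$, and define for $\tau>0$
$$W_\eta(X,X')=\begin{cases}1+Z(X,X')&\text{if }\operatorname{dist}(x,\Gamma_D)\ge\eta,\\ 1+\Phi(X,X')&\text{otherwise.}\end{cases}$$
Then $W_\eta\le CW_{2\eta}\le C(1+\Phi)$.

**Lemma 3.2.** *For $\beta_1,\beta_2,\varepsilon,\eta>0$,*
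$$(\tau^{\beta_1-1}W_{2\eta})(\tau^{\beta_2-1}W_\eta)\le C\tau^{\beta_1+\beta_2-\varepsilon-1}W_{2\eta}.$$

*Proof.* We may assume $\varepsilon<\beta_2$. It suffices to show
$$\int_\Omega W_{2\eta}(X,X')W_\eta(X',X'')\,dx'\le C\tau_2^{-\varepsilon}W_{2\eta}(X,X''),\qquad\tau_2=t'-t'',$$
and then to integrate in $t'$. If $\operatorname{dist}(x,\Gamma_D)<2\eta$, this follows from the convolution rule for Gaussians.

Otherwise, consider first those $X'$ with $\varrho(X,X')\le\delta_1$. For small $\delta_1$ we have $\operatorname{dist}(x',\Gamma_D)\ge\eta$, and (3.2) gives
$$W_\eta(X',X'')\le C\tau_2^{-\varepsilon}\bigl(1+k_{\bar\sigma(X)\tau_2}(x',x'')\bigr).$$
The semigroup law for $k$ bounds this part of the integral. For the remaining $X'$ the first factor is bounded, and the second has a bounded integral. ∎

### 3.2. The derivative of the control-to-state map

Let $\sigma\in\mathcal C^\alpha$ take values in $[\xi_\bullet,\xi^\bullet]$, and put $\sigma_\theta=\bar\sigma+\theta(\sigma-\bar\sigma)$. Omitting the arguments $(x,x')$ of $k$, we define the kernels
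$$\begin{aligned}
Z_\sigma&=k_{\sigma(X)\tau},& K_\sigma&=(\sigma(X')-\sigma(X))\,k'_{\sigma(X)\tau},\\
\dot Z_\sigma&=\tau\int_0^1k'_{\sigma_\theta(X)\tau}\,d\theta,& \dot K_\sigma&=(\sigma(X')-\sigma(X))\,\tau\int_0^1k''_{\sigma_\theta(X)\tau}\,d\theta,
\end{aligned}$$
and
$$R_\sigma=\sum_{n\ge1}K_\sigma^n,\qquad G_\sigma=Z_\sigma+R_\sigma Z_\sigma,\qquad E_\sigma=\dot Z_\sigma+\dot K_\sigma G_\sigma .$$
We drop the subscript if $\sigma=\bar\sigma$.

**Lemma 3.3.** *Let $\sigma$ range over a bounded subset of $\mathcal C^\alpha$.*

1. *The kernels $G_\sigma$ and $E_\sigma$ are continuous on $\{\tau>0\}$, and*
$$|G_\sigma|+|E_\sigma|\le C\Phi,\qquad|G_\sigma-G|+|E_\sigma-E|\le C\|\sigma-\bar\sigma\|_{\mathcal C^\alpha}\Phi .$$
2. *For $\varepsilon,\eta>0$ and sufficiently small $\|\sigma-\bar\sigma\|_\infty$,*
$$|Z_\sigma|+|G_\sigma|+|E_\sigma|\le C\tau^{-\varepsilon}W_\eta,\qquad|K_\sigma|+|R_\sigma|\le C\tau^{\alpha-1-\varepsilon}W_\eta .$$
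*Moreover, $G\ge\frac12Z-C$ if $\operatorname{dist}(x,\Gamma_D)\ge\eta$.*
3. *Let $h\in U$, $w=S(\bar u+h)-\bar y$ and $\sigma=\int_0^1\xi(\bar y+\theta w)\,d\theta$. Then*
$$w=Z_\sigma Bh+K_\sigma w=G_\sigma Bh. \tag{3.3}$$
*If $h\to0$ in $U$, then $w\to0$ and $\sigma\to\bar\sigma$ in $\mathcal C^\alpha$.*

*Proof.* 1. By (3.1),
$$|Z_\sigma|+|\dot Z_\sigma|\le C\Phi,\qquad |K_\sigma|+|\dot K_\sigma|\le C\tau^{\alpha-1}\Phi.$$
By the mean value theorem, the differences of these kernels for $\sigma$ and $\bar\sigma$ obey the same bounds with the extra factor $\|\sigma-\bar\sigma\|_{\mathcal C^\alpha}$. The convolution rule gives $|K_\sigma^n|\le C^n\tau^{n\alpha-1}\Phi/\Gamma(n\alpha)$, so the series converges. The estimates now follow from
$$G_\sigma-G=(\mathrm{id}+R)\bigl(Z_\sigma-Z+(K_\sigma-K)G_\sigma\bigr).$$
Compositions preserve continuity on $\{\tau>0\}$, because the contributions from the ends of the time integral are locally uniformly small.

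2\. Lemma 3.1 gives the first bound for $Z_\sigma,\dot Z_\sigma$ and the second for $K_\sigma,\dot K_\sigma$, for every $\varepsilon$ and $\eta$. Lemma 3.2 extends the second bound to each power $K_\sigma^n$. The sum of the powers with $n\alpha\ge1+d/2$ is bounded, so the bound holds for $R_\sigma$. Further applications of Lemma 3.2 give the bounds for $G_\sigma$ and $E_\sigma$, as well as $|G-Z|\le C\tau^{\alpha/2}W_\eta$. The latter implies the lower bound for small $\tau$. For the other $\tau$, both $G$ and $Z$ are bounded.

3\. Let $\Xi$ be the primitive of $\xi$ with $\Xi(0)=0$. Then $\sigma w=\Xi(\bar y+w)-\Xi(\bar y)\in L^2(I,V)$, and
$$\partial_tw+A(\sigma w)=Bh.$$
Test with $Z_\sigma(X,\cdot)$ on $(0,t-\delta)$, use $A^*k_\theta(x,\cdot)=-k_\theta'(x,\cdot)$, and let $\delta\to0$ by means of Proposition 2.4.2. This is the first identity in (3.3), and iteration gives the second. For bounded $\|h\|_U$, part 1 and (2.1) give $\|w\|_\infty\le C\|h\|_U$. Interpolation with the $\mathcal C^{2\alpha}$-bound proves the last statement. ∎

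It follows that $S:U\to C(\overline Q)$ is Fréchet differentiable at $\bar u$, with
$$S'(\bar u)v=z_v:=GBv.$$
For $v\in L^2(\Lambda)$ we define $z_v$ by the same integral, wherever it converges absolutely.

### 3.3. First-order conditions

The contact sets $\Sigma_a=\{\bar y=y_a\}$ and $\Sigma_b=\{\bar y=y_b\}$ are compact and disjoint. They meet neither $\{t=0\}$ nor $\overline I\times\Gamma_D$. For a finite signed measure $\lambda$ on $\overline Q$ put
$$\nu=(\bar y-y_d)\,dX+\lambda,\qquad\bar p=G^*\nu,\qquad D=B^*\bar p+\gamma\bar u,$$
where $B^*\varphi=(\varphi,\int\varphi\,db_1,\dots,\int\varphi\,db_m)$. By (2.1) and Tonelli's theorem, these integrals converge absolutely almost everywhere and $D\in U^*$. The function $D$ represents the derivative at $\bar u$ of the Lagrangian
$$\mathcal L_\lambda(u)=j(u)+\int(S(u)-\bar y)\,d\lambda .$$

We call $\lambda$ a *multiplier* if
$$\operatorname{supp}\lambda^+\subset\Sigma_b,\qquad\operatorname{supp}\lambda^-\subset\Sigma_a,\qquad\int_\Lambda D(u-\bar u)\ge0\quad\forall u\in U_{\rm ad}.$$
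These are the FONs of [17, Theorem 2.8]. The variational inequality means that $D\le0$ a.e. on $\{\bar u>u_a\}$ and $D\ge0$ a.e. on $\{\bar u<u_b\}$.

**Assumption 3.4.** For each monotone index $i\ge1$ and each $t\in\overline I$, the set $\{t\}\times\operatorname{supp}b_i$ meets at most one of $\Sigma_a$ and $\Sigma_b$.

This imposes nothing on $u_0$ or on the regular components. It is automatic for one-sided state constraints.

**Lemma 3.5.** *Let Assumption 3.4 hold, and let $\lambda$ be a multiplier.*

1. *$B^*Z^*\lambda^\pm\le2D^\pm+C(1+|\bar u|)$ a.e. on $\Lambda_+$.*
2. *Let $i$ be monotone. If $u_{a,i}\equiv-\infty$, then $(B^*\Phi^*\lambda^+)_i\in L^{s_i}(\Lambda_i)$. If $u_{b,i}\equiv+\infty$, then $(B^*\Phi^*\lambda^-)_i\in L^{s_i}(\Lambda_i)$.*

*Proof.* By symmetry we only consider $\lambda^+$.

1\. By compactness, each point of $\overline Q$ and each set in Assumption 3.4 has a uniformly positive distance from at least one of the contact sets. Hence, at each point of $\Lambda_+$, either $B^*\Phi^*\lambda^+\le C$ or $B^*\Phi^*\lambda^-\le C$. In the first case the claim is trivial. In the second case, Lemma 3.3 and (2.1) give
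$$D\ge\tfrac12B^*Z^*\lambda^+-C-\gamma|\bar u|.$$

2\. Here $D\le0$ on $\Lambda_i$, so part 1 gives $(B^*Z^*\lambda^+)_i\in L^{s_i}$. By Proposition 2.4.3 there is $L\ge1$ with $(B^*\Phi_{Lc}^*\lambda^+)_i\in L^{s_i}$. It remains to replace $Lc$ by $c$.

Fix $x,x'$ and regard the Gaussians as functions of $\tau$. For $L\tau\le\tau'\le2L\tau$ we have $\Phi_c(\tau)\le C\Phi_{Lc}(\tau')$. Averaging over these $\tau'$ with respect to $d\tau'/\tau'$ gives, for $g\ge0$,
$$\int_0^{t/(2L)}\Phi_c(\tau)g(t-\tau)\,d\tau\le C\int_0^t\frac{\Phi_{Lc}(\tau')}{\tau'}\int_0^{\tau'}g(t-\tau)\,d\tau\,d\tau'\le C\int_0^t\Phi_{Lc}(\tau')\,\mathsf Mg(t-\tau')\,d\tau',$$
where $\mathsf M$ is the Hardy–Littlewood maximal operator in time. On $\Sigma_b$ the time $t$ is bounded away from zero, so $\Phi_c(\tau)\le C$ for $\tau>t/(2L)$. For $g\ge0$ supported in $\Lambda_i$ we conclude that
$$\int_{\Lambda_i}g\,B^*\Phi_c^*\lambda^+\le C\|g\|_{L^1}+C\int_{\Lambda_i}\mathsf Mg\;B^*\Phi_{Lc}^*\lambda^+\le C\|g\|_{L^{s_i'}} .$$
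The last step uses the maximal theorem and $s_i'>1$. Duality proves the claim. ∎

## 4. Second-order expansion of the Lagrangian

Let Assumption 3.4 hold and fix a multiplier $\lambda$. For $h\in U$ and $w=S(\bar u+h)-\bar y$ we have the exact identity
$$\mathcal L_\lambda(\bar u+h)-\mathcal L_\lambda(\bar u)=\int_\Lambda Dh+\frac\gamma2\|h\|^2+\mathcal R(h), \tag{4.1}$$
where
$$\mathcal R(h):=\frac12\|w\|_{L^2(Q)}^2+\int(w-z_h)\,d\nu.$$

Fix $\omega\in U$ with $\omega\ge1+|\bar u|$ on $\Lambda_+$ and $\omega=0$ elsewhere. We read $v^2/\omega$ as zero outside $\Lambda_+$. Let $H\subset L^2(\Lambda)$ be the Hilbert space with norm
$$\|v\|_H^2=\|v\|^2+\int_{\Lambda_+}(B^*Z^*|\lambda|)\frac{v^2}\omega .$$
It contains all bounded functions, and Lemma 3.5.1 gives
$$\|v\|_H^2\le C\|v\|^2+2\int_{\Lambda_+}|D|\frac{v^2}{\omega}. \tag{4.2}$$

**Proposition 4.1.** *The map $v\mapsto z_v$ is bounded from $H$ to $L^2(Q)$ and to $L^2(|\lambda|)$. There is a continuous quadratic form $\mathfrak q$ on $H$ with the following property. Let $h_n\to0$ in $U$ and $r_n>0$. Suppose that $v_n=h_n/r_n$ is bounded in $H$ and converges weakly to $v$ in $L^2(\Lambda)$. Then $v\in H$, and*
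$$\frac{S(\bar u+h_n)-\bar y}{r_n}\to z_v\ \text{ in }L^2(|\lambda|),\qquad\frac{\mathcal R(h_n)}{r_n^2}\to\frac12\mathfrak q(v).$$

*Proof. Step 1: a majorant.* Choose $\eta>0$ such that $\operatorname{dist}(x,\Gamma_D)\ge4\eta$ on the contact sets. Put
$$\Theta_\eta[v]=\|v\|^2+W_\eta B(v^2/\omega).$$
This function has three properties:
$$(\tau^{-\alpha}W_\eta)|B||v|\le C\,\Theta_\eta[v]^{1/2}, \tag{4.3}$$
$$(\tau^{\beta-1}W_{2\eta})\Theta_\eta[v]\le C_\beta\,\Theta_{2\eta}[v]\qquad(\beta>0), \tag{4.4}$$
$$\int\Theta_{4\eta}[v]\,d|\lambda|+\int_Q\Theta_{4\eta}[v]\,(1+|\bar y-y_d|)\,dX\le C\|v\|_H^2. \tag{4.5}$$
For the regular components, (4.3) is (2.1). For the monotone components it follows from the Cauchy–Schwarz inequality, since $(\tau^{-2\alpha}W_\eta)B\omega$ is bounded by (2.1). Estimate (4.4) is Lemma 3.2, and it also holds with $2\eta$ in place of $\eta$. Estimate (4.5) follows from Tonelli's theorem, the definition of $H$ and (2.1).

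In particular $|z_v|^2\le C\Theta_\eta[v]$, which proves the first assertion.

For the given sequence, weak lower semicontinuity shows that $v\in H$. Put $\Theta^n_\eta=1+\Theta_\eta[v_n]+\Theta_\eta[v]$. The pointwise estimates below are meant for large $n$ and where their right-hand side is finite. The symbol $o(1)$ denotes a null sequence independent of $X$. We use the cutoff
$$\chi_\delta(\tau)=\min\{1,(\tau/\delta-1)^+\},\qquad 0<\delta\le1.$$

*Step 2: the linear terms.* Let $\sigma_n$ be the coefficient associated with $h_n$ in Lemma 3.3.3, and put
$$w_n=G_{\sigma_n}Bv_n,\qquad g_n=E_{\sigma_n}Bv_n,\qquad g=EBv .$$
Thus $r_nw_n=S(\bar u+h_n)-\bar y$. By Lemma 3.3.2 and (4.3), the functions $w_n,g_n,z_v,g$ are bounded in modulus by $C(\Theta_\eta^n)^{1/2}$. If their kernels are multiplied by $1-\chi_\delta$, the bound improves to $C\delta^{\alpha/2}(\Theta_\eta^n)^{1/2}$.

The kernels $\chi_\delta G_{\sigma_n}$ and $\chi_\delta E_{\sigma_n}$ converge uniformly on $\overline Q\times\overline Q$ to continuous limits. Since $Bv_n\to Bv$ weakly-* as measures, the corresponding parts of $w_n$ and $g_n$ converge uniformly. As $\delta$ is arbitrary,
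$$|w_n-z_v|+|g_n-g|\le o(1)\,(\Theta^n_\eta)^{1/2}. \tag{4.6}$$
By (4.5), $w_n\to z_v$ in $L^2(Q)$ and in $L^2(|\lambda|)$.

*Step 3: a weighted Hölder estimate.* We claim that, for some $\beta>0$,
$$|w_n(X)-w_n(X')|\le C\varrho^\beta\bigl(\Theta_\eta^n(X)+\Theta^n_\eta(X')\bigr)^{1/2}. \tag{4.7}$$
Split both kernels in $w_n=Z_{\sigma_n}Bv_n+K_{\sigma_n}w_n$ by means of $\chi_\delta$. Lemmas 3.2 and 3.3 give
$$|(1-\chi_\delta)Z_{\sigma_n}|+|(1-\chi_\delta)K_{\sigma_n}|\,|G_{\sigma_n}|\le C\delta^{\alpha/2}\tau^{-\alpha}W_\eta .$$
By (4.3), these parts contribute at most $C\delta^{\alpha/2}(\Theta_\eta^n)^{1/2}$ to $|w_n|$.

Put $N=d/2+2$. As functions of their first argument, $\chi_\delta Z_{\sigma_n}$ and $\chi_\delta K_{\sigma_n}$ have $\mathcal C^\alpha$-norm at most $C\delta^{-N}$. This follows from (3.1), Proposition 2.4.1 and the identity
$$k'_\theta(x,x')=\int_\Omega k_{\theta/2}(x,\cdot)\,k'_{\theta/2}(\cdot,x').$$
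Moreover, $|Bv_n|(\overline Q)+\|w_n\|_{L^1(Q)}\le C\|v_n\|$. Thus (4.7) holds with $\delta^{\alpha/2}+\varrho^\alpha\delta^{-N}$ in place of $\varrho^\beta$. The choice $\delta=\min\{1,\varrho^{\alpha/(2N)}\}$ proves the claim. The same proof applies to $z_v$, because $G=Z+KG$.

Next put
$$e_n=\frac{\sigma_n-\bar\sigma}{r_n}=w_n\int_0^1(1-\theta)\,\xi'(\bar y+\theta r_nw_n)\,d\theta,\qquad e=\frac12\xi'(\bar y)z_v .$$
The integral is bounded in a Hölder space and converges uniformly to $\xi'(\bar y)/2$. After decreasing $\beta$, estimate (4.7) therefore holds for $e_n$ and $e$. Also $|e_n-e|\le o(1)(\Theta_\eta^n)^{1/2}$.

*Step 4: the quadratic terms.* Define
$$\mathcal T(e,w)(X)=\int_{\{\tau>0\}}k'_{\bar\sigma(X)\tau}(x,x')\,\bigl(e(X')-e(X)\bigr)\,w(X')\,dX' .$$
The definitions of the kernels give
$$\frac{Z_{\sigma_n}-Z}{r_n}=e_n(X)\dot Z_{\sigma_n},\qquad\frac{K_{\sigma_n}-K}{r_n}=e_n(X)\dot K_{\sigma_n}+\bigl(e_n(X')-e_n(X)\bigr)k'_{\bar\sigma(X)\tau}.$$
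Subtracting $z_{h_n}=ZBh_n+Kz_{h_n}$ from (3.3), we obtain
$$\frac{S(\bar u+h_n)-\bar y-z_{h_n}}{r_n^2}=(\mathrm{id}+R)P_n,\qquad P_n:=e_ng_n+\mathcal T(e_n,w_n).$$
Put $P_v=eg+\mathcal T(e,z_v)$.

By Lemma 3.1,
$$(1-\chi_\delta)\varrho^\beta|k'_{\bar\sigma(X)\tau}|\le C\delta^{\beta/4}\tau^{\beta/4-1}W_{2\eta}.$$
By Step 3 and (4.4), the parts of $\mathcal T(e_n,w_n)$ and $\mathcal T(e,z_v)$ with the factor $1-\chi_\delta$ converge absolutely and are bounded by $C\delta^{\beta/4}\Theta^n_{2\eta}$. The remaining parts have a bounded kernel. By (4.6) and its analogue for $e_n$, they differ for fixed $\delta$ by at most
$$o(1)\bigl(\Theta_\eta^n(X)+\|\Theta^n_\eta\|_{L^1(Q)}\bigr).$$
Consequently $|P_n-P_v|\le o(1)\Theta_{2\eta}^n$. Lemma 3.3.2 and (4.4) now give
$$|(\mathrm{id}+R)(P_n-P_v)|\le o(1)\,\Theta_{4\eta}^n .$$
By (4.5), the asserted limit holds with
$$\mathfrak q(v)=\|z_v\|_{L^2(Q)}^2+2\int(\mathrm{id}+R)P_v\,d\nu .$$
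This formula is quadratic in $v$. For arbitrary $v\in H$ the same estimates give $|(\mathrm{id}+R)P_v|\le C\Theta_{4\eta}[v]$, so $\mathfrak q$ is continuous on $H$. ∎

We define the Hessian of the Lagrangian by
$$\mathcal L_\lambda''v^2=\gamma\|v\|^2+\mathfrak q(v).$$
For bounded $v$, Proposition 4.1 shows that
$$\mathcal L''_\lambda v^2=\lim_{r\downarrow0}\frac2{r^2}\Bigl(\mathcal L_\lambda(\bar u+rv)-\mathcal L_\lambda(\bar u)-r\int_\Lambda Dv\Bigr).$$
On the subspace $\{v\in L^2(\Lambda):Dv=0\text{ a.e.}\}$ the norms of $H$ and $L^2(\Lambda)$ are equivalent by (4.2). There, $\mathcal L_\lambda''$ is the unique $L^2$-continuous extension of the usual second variation. In particular, it does not depend on $\omega$.

## 5. SSCs with or without control bounds

### 5.1. Truncation of the controls

For $h\in U$ let $h^\flat=\max\{-\omega,\min\{h,\omega\}\}$ on $\Lambda_+$ and $h^\flat=h$ elsewhere. Put $h^\sharp=h-h^\flat$. Then
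$$\|h\|^2=\|h^\flat\|^2+2\int_\Lambda\omega|h^\sharp|+\|h^\sharp\|^2. \tag{5.1}$$
For fixed $\omega$, dominated convergence shows that $h^\flat\to0$ in $U$ as $\|h\|\to0$.

**Lemma 5.1.** *Let Assumption 3.4 hold, and let $\lambda$ be a multiplier. One can choose $\omega$ such that every feasible $u=\bar u+h$ with sufficiently small $\|h\|$ satisfies*
$$j(u)-j(\bar u)\ge\frac\gamma4\|h\|^2+\frac\gamma4\|h^\flat\|^2+\int_\Lambda|Dh^\flat|+\int|S(\bar u+h^\flat)-\bar y|\,d|\lambda|+\mathcal R(h^\flat). \tag{5.2}$$

*Proof.* On each monotone component, let $\omega_a=|u_a|$ if this bound is finite, and $\omega_a=B^*\Phi^*\lambda^+$ otherwise. Likewise, let $\omega_b=|u_b|$ or $\omega_b=B^*\Phi^*\lambda^-$. Put
$$\omega_0=1+|\bar u|+\omega_a+\omega_b\quad\text{on }\Lambda_+,$$
extended by zero. Lemma 3.5.2 gives $\omega_0\in U$. We take $\omega=L\omega_0$, with $L\ge1$ to be chosen. Then $(h^\sharp)^-$ vanishes on the components with a finite lower bound, and $(h^\sharp)^+$ vanishes on those with a finite upper bound.

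Let $\|h\|$ be so small, depending on $L$, that $\|h^\flat\|_U\le1$. Put $u^\flat=\bar u+h^\flat$, $y^\flat=S(u^\flat)$ and $\zeta=S(u)-y^\flat$. By Lemma 2.5,
$$S\bigl(u^\flat-(h^\sharp)^-\bigr)\le S(u)\le S\bigl(u^\flat+(h^\sharp)^+\bigr).$$
Proposition 2.6 with $\tilde u=u^\flat$ and $M_0=\|\bar u\|_U+1$ therefore gives
$$\zeta^\pm\le C\,\Phi B(h^\sharp)^\pm ,$$
with $C$ independent of $L$ and $h$. Together with (2.1) and the definition of $\omega_0$, this yields
$$\gamma\int_\Lambda|\bar uh^\sharp|+\int_Q|y^\flat-y_d||\zeta|+2\int\zeta^-d\lambda^++2\int\zeta^+d\lambda^-\le C_1\int_\Lambda\omega_0|h^\sharp|, \tag{5.3}$$
again with $C_1$ independent of $L$. We fix $L\ge\max\{1,2C_1/\gamma\}$.

Since $h^\flat h^\sharp=\omega|h^\sharp|$,
$$\mathcal L_\lambda(u)-\mathcal L_\lambda(u^\flat)\ge\frac\gamma2\|h^\sharp\|^2+\gamma\int_\Lambda\bigl(\omega|h^\sharp|+\bar uh^\sharp\bigr)+\int_Q(y^\flat-y_d)\zeta+\int\zeta\,d\lambda .$$
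The last integral equals $\int|\zeta|\,d|\lambda|-2\int\zeta^-d\lambda^+-2\int\zeta^+d\lambda^-$. Hence (5.3) implies
$$\mathcal L_\lambda(u)-\mathcal L_\lambda(u^\flat)\ge\frac\gamma2\|h^\sharp\|^2+\frac\gamma2\int_\Lambda\omega|h^\sharp|+\int|\zeta|\,d|\lambda| .$$
Add (4.1) for $h^\flat$, and note that $Dh^\flat\ge0$ a.e. Feasibility gives
$$j(u)=\mathcal L_\lambda(u)+\int|S(u)-\bar y|\,d|\lambda|.$$
Now (5.2) follows from (5.1) and $|y^\flat-\bar y|\le|S(u)-\bar y|+|\zeta|$. ∎

### 5.2. SSCs

For $v\in L^2(\Lambda)$ the function $z_v$ need not be continuous. We say that a finite measure $\pi\ge0$ on $\overline Q$ has *finite energy* if $|B|^*\Phi_{c'}^*\pi\in L^2(\Lambda)$ for every $c'>0$. In that case $v\mapsto z_v$ is bounded from $L^2(\Lambda)$ to $L^1(\pi)$. A property holds *quasi-everywhere* (q.e.) if it holds $\pi$-a.e. for all such $\pi$.

For a multiplier $\lambda$, the critical cone $C_{\bar u,\lambda}$ consists of all $v\in L^2(\Lambda)$ such that
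$$v\ge0\text{ a.e. on }\{\bar u=u_a\},\qquad v\le0\text{ a.e. on }\{\bar u=u_b\},\qquad Dv=0\text{ a.e.}, \tag{5.4}$$
$$z_v=0\quad|\lambda|\text{-a.e.}, \tag{5.5}$$
$$z_v\ge0\text{ q.e. on }\Sigma_a,\qquad z_v\le0\text{ q.e. on }\Sigma_b. \tag{5.6}$$
Condition (5.4) implies $v\in H$, so (5.5) and $\mathcal L''_\lambda v^2$ are meaningful. Let $C_{\bar u}$ be the intersection of these cones over all multipliers.

**Theorem 5.2.** *Let Assumptions 2.1 and 2.2 hold. Let $\bar u\in U_{\rm ad}$ be feasible, satisfy Assumption 3.4, and have at least one multiplier. Suppose that for every $v\in C_{\bar u}\setminus\{0\}$ there is a multiplier $\lambda$ with*
$$\mathcal L_\lambda''v^2>0 .$$
*Then there are $\varepsilon,\delta>0$ such that*
$$j(u)\ge j(\bar u)+\frac\delta2\|u-\bar u\|_{L^2(\Lambda)}^2$$
*for all feasible $u$ with $\|S(u)-\bar y\|_{L^1(Q)}\le\varepsilon$. In particular, this inequality holds for all feasible $u$ in an $L^2(\Lambda)$-neighborhood of $\bar u$.*

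*Proof.* The last statement follows from the first, because Proposition 2.6 gives $\|S(u)-\bar y\|_{L^1(Q)}\le C\|u-\bar u\|$. Suppose that the first statement fails. Then there are feasible $u_n=\bar u+h_n$ such that
$$S(u_n)\to\bar y\text{ in }L^1(Q),\qquad j(u_n)<j(\bar u)+\frac{r_n^2}n,\qquad r_n:=\|h_n\|>0. \tag{5.7}$$

*Step 1: $r_n\to0$.* Since $\gamma>0$, the sequence $(h_n)$ is bounded in $L^2(\Lambda)$. We may assume $h_n\rightharpoonup h$, and then $Dh\ge0$ a.e. The states converge to $\bar y$ weakly in the energy space and strongly in $L^2(Q)$. Passing to the limit in $\partial_tS(u_n)+A\Xi(S(u_n))=Bu_n$ gives $Bh=0$ in $L^2(I,V^*)$. The $b_i$ do not charge $\Gamma_D$, so
$$h_0(t)\,b_0=-\sum_{i\ge1}h_i(t)\,b_i$$
as measures for almost every $t$.

For almost every $t$, the function $\bar p(t)$ is integrable with respect to all $|b_i|$, hence also with respect to $|h_0(t)|b_0$. The integral of $(B^*\bar p)h$ over almost every time slice of $\Lambda$ therefore vanishes. Together with $Dh\ge0$, this gives $\int_\Lambda\bar uh\ge0$. By (5.7) we also have $\limsup\|u_n\|\le\|\bar u\|$. Hence
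$$\limsup r_n^2=\limsup\Bigl(\|u_n\|^2-\|\bar u\|^2-2\int_\Lambda\bar uh_n\Bigr)\le0 .$$

We pass to a subsequence with $h_n/r_n\rightharpoonup v$ in $L^2(\Lambda)$, so that $\|v\|\le1$. Let $\lambda$ be an arbitrary multiplier, and choose $\omega$ as in Lemma 5.1. By (5.1), $\|h_n^\sharp\|\le r_n$ and $\|h_n^\sharp\|_{L^1}\le r_n^2$. Thus
$$|h_n^\sharp|/r_n\rightharpoonup0,\qquad h_n^\flat/r_n\rightharpoonup v\quad\text{in }L^2(\Lambda). \tag{5.8}$$

*Step 2: $h_n^\flat/r_n$ is bounded in $H$.* Put $\tilde r_n^2=r_n^2+\int_\Lambda|Dh_n^\flat|$. Since $|h_n^\flat|\le\omega$ on $\Lambda_+$, estimate (4.2) gives $\|h_n^\flat\|_H\le C\tilde r_n$.

Suppose that $\tilde r_n/r_n\to\infty$ along a subsequence. Then $h_n^\flat/\tilde r_n\to0$ in $L^2(\Lambda)$, and Proposition 4.1 gives $\mathcal R(h_n^\flat)=o(\tilde r_n^2)$. From (5.2) and (5.7) we obtain
$$r_n^2/n\ge\tilde r_n^2-r_n^2+o(\tilde r_n^2),$$
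which is impossible. Hence $\tilde r_n\le Cr_n$, and Proposition 4.1 applies to $h_n^\flat/r_n$.

*Step 3: $v\in C_{\bar u,\lambda}$.* We now know that $\mathcal R(h_n^\flat)=O(r_n^2)$. Therefore (5.2) and (5.7) give
$$\int_\Lambda|Dh_n^\flat|+\int|S(\bar u+h_n^\flat)-\bar y|\,d|\lambda|=O(r_n^2).$$
Divide by $r_n$. Weak lower semicontinuity yields $Dv=0$, and Proposition 4.1 yields (5.5). The sign conditions in (5.4) pass to weak limits.

Let $\pi$ be a measure of finite energy on $\Sigma_b$. By Proposition 2.6 and Lemma 3.3,
$$|S(u_n)-\bar y-z_{h_n}|\le C\,\Phi B|h_n^\sharp|+o(1)\,\Phi|B||h_n^\flat| .$$
The $\pi$-integral of the right-hand side is $o(r_n)$ by (5.8). Since $S(u_n)\le\bar y$ on $\Sigma_b$, we obtain $\int z_v\,d\pi\le0$. Restrictions of $\pi$ again have finite energy, so $z_v\le0$ $\pi$-a.e. The argument on $\Sigma_a$ is the same. This proves (5.6).

*Step 4: the contradiction.* Divide (5.2) by $r_n^2$ and pass to the limit:
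$$0\ge\frac\gamma4+\frac\gamma4\|v\|^2+\frac12\mathfrak q(v).$$
This excludes $v=0$. Since $\|v\|\le1$, it also gives $\mathcal L_\lambda''v^2\le0$. The direction $v$ was chosen before $\lambda$. Thus $v\in C_{\bar u}\setminus\{0\}$ and $\mathcal L_\lambda''v^2\le0$ for every multiplier, contrary to the hypothesis. ∎

**Remark 5.3.** Theorem 5.2 contains [17, Theorem 5.12]. In that setting $b_0=0$ and all other indices are regular, so Assumption 3.4 is void. Dirac measures have finite energy, hence (5.6) holds at every contact point, and $C_{\bar u,\lambda}$ is the cone used there. The quadratic form [17, (5.4)] is the $L^2$-continuous second variation of the Lagrangian, so it equals $\mathcal L''_\lambda$.

## 6. Two counterexamples

Both examples use Neumann conditions, $\mu=\mathrm{id}$, $T=\gamma=1$, $y_0=y_d=0$ and $\xi(0)=1$. With $X_0=(1,0)$, the state bounds are
$$y_a\equiv-\infty,\qquad y_b(X)=\varrho(X,X_0)^\alpha .$$
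Here $\alpha\in(0,1/8]$ is an admissible exponent in Proposition 2.4.1 for the rectangle below and scalar coefficients between $1/2$ and $2$.

In both examples $b_1=dx$, $-2\le u_1\le0$ and $\bar u_1=-1$. A component with equal lower and upper bounds serves as a fixed source, chosen so that $B\bar u=0$. Thus $\bar y=0$ and $\Sigma_b=\{X_0\}$. Decreasing $u_1$ to $-2$ gives the linearized state $-t<y_b$, so the linearized Slater condition holds. For $\lambda=\delta_{X_0}$ we have
$$\bar p(t,x)=k_{1-t}(0,x),\qquad D_1=0,$$
where $k$ is the Neumann heat kernel.

### 6.1. A sign-changing boundary actuator

The first example shows that the inequality $\kappa_i>d-1$ for regular indices cannot be relaxed to $\kappa_i\ge d-1$. It satisfies Assumptions 2.1 and 2.5 of [17].

**Theorem 6.1.** *There is an instance of (OCP) on a rectangle in $\mathbb R^2$, with smooth $\xi$, purely time-dependent controls, constant control bounds and $\kappa_i\ge1$, that has the following property. A feasible control $\bar u$ has a multiplier $\lambda$ with $\mathcal L_\lambda''v^2\ge\|v\|^2$ for all $v$ satisfying (5.4), but $\bar u$ is not an $L^p$-local minimizer for any $p<\infty$.*

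*Proof.* Let $\Omega=(-1,1)\times(0,1)$ and $b_0=0$. Let $b_2$ be arc length on $\{x_2=0\}$ multiplied by $\operatorname{sign}x_1$, and let $b_3=b_1-b_2$. Impose $1\le u_2\le2$ and $u_3=1$, and take $\bar u=(-1,1,1)$. Let $\xi$ be smooth with $1/2\le\xi\le2$ and $\xi(y)=1-2\ell y$ near $0$. The number $\ell>0$ is chosen below.

By symmetry $D_2=1$, so $\lambda=\delta_{X_0}$ is a multiplier. Condition (5.4) forces $v_2=v_3=0$. In such directions the states are constant in space and depend linearly on $v$. Hence $\mathcal L_\lambda''v^2\ge\|v\|^2$.

For small $\varepsilon>0$ put $h=(2\varepsilon,\mathbf 1_{(1-\varepsilon,1)},0)$ and $y=S(\bar u+h)$. Write the linearized state as $z_h=2\varepsilon t+\zeta$. The source $h_2\,dt\otimes b_2$ is bounded in $\mathcal M^{1/2}$ and is supported in a time slab of length $\varepsilon$. Proposition 2.4.1 and (2.1) give
$$|y|+|\zeta|\le C\varepsilon^{1/2},\qquad[y]_\alpha+[\zeta]_\alpha\le C\varepsilon^{1/2-\alpha}. \tag{6.1}$$
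For $t\le1-\varepsilon$ we have $y=2\varepsilon t$ and $\zeta=0$.

For small $\varepsilon$ the state equation reads $\partial_ty+A(y-\ell y^2)=Bh$. Testing with $k$ and using $\int_\Omega k_\tau'(x,x')\,dx'=0$ yields
$$y(X)=z_h(X)-\ell\int_{\{1-\varepsilon<t'<t\}}k'_\tau(x,x')\bigl(y(X')^2-y(X)^2\bigr)\,dX'. \tag{6.2}$$
By (3.1) and (6.1) the integral is $O(\varepsilon)$, so $|y-\zeta|\le C\varepsilon$. Consequently $g=y^2-\zeta^2$ satisfies $|g|\le C\varepsilon^{3/2}$ and $[g]_\alpha\le C\varepsilon^{1-\alpha}$. Interpolation gives $[g]_{\alpha/2}\le C\varepsilon^{5/4-\alpha/2}$.

We may therefore replace $y^2$ by $\zeta^2$ in (6.2), at a cost of $O(\varepsilon^{5/4})$. Since $\zeta$ is odd in $x_1$, we have $\zeta(X_0)=0$. Integration by parts in time gives
$$y(X_0)=2\varepsilon-2\ell\int_{1-\varepsilon}^1\int_\Omega k_{1-t}(0,x)\,\zeta\,\partial_t\zeta\,dx\,dt+O(\varepsilon^{5/4}). \tag{6.3}$$

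By separation of variables,
$$\partial_t\zeta(1-\varepsilon+\theta,x)=\phi(\theta,x_1)\,\psi(\theta,x_2),$$
where $\phi$ and $\psi$ solve the one-dimensional Neumann heat equations with initial data $\operatorname{sign}x_1$ and $\delta_0$. Thus $\zeta$ and $\partial_t\zeta$ both have the sign of $x_1$, and the integrand in (6.3) is nonnegative.

The method of images gives $\phi\psi\ge c'\varepsilon^{-1/2}$ for $\theta\in[\varepsilon/4,\varepsilon]$ and $x\in[\sqrt\varepsilon,2\sqrt\varepsilon]^2$. For these $x$ and $\theta\in[\varepsilon/2,3\varepsilon/4]$, the integrand is therefore at least $c''/\varepsilon$. So the integral is at least $c_*\varepsilon$, with $c_*>0$ independent of $\ell$.

Choose $\ell=2/c_*$. Then $y(X_0)<0$ for small $\varepsilon$, and (6.1) gives
$$y(X)\le C\varepsilon^{1/2-\alpha}\varrho(X,X_0)^\alpha\le y_b(X).$$
Thus $\bar u+h$ is feasible. Finally $\|y\|_{L^2(Q)}^2=O(\varepsilon^2)$, and hence
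$$j(\bar u+h)-j(\bar u)=-2\varepsilon+\tfrac32\varepsilon+O(\varepsilon^2)<0 .$$
Since $h\to0$ in every $L^p$ with $p<\infty$, the proof is complete. ∎

### 6.2. A partly infinite control bound

Assumption 2.2.3 allows a bound to be absent, but not to be absent on only part of a component. The second example shows that this restriction matters even if the problem is convex near $\bar u$ in $U$.

**Theorem 6.2.** *There is an instance of (OCP) with $d=3$ that satisfies Assumptions 2.1 and 2.2, except that $u_{a,0}$ takes both values $-1$ and $-\infty$, and that has the following property. A feasible control $\bar u$ satisfies Assumption 3.4 and has a multiplier $\lambda$ with $\mathcal L_\lambda''v^2\ge\|v\|^2$ for all $v\in L^2(\Lambda)$. It is a strict $U$-local minimizer, but not an $L^2(\Lambda)$-local minimizer.*

*Proof.* Let $\Omega=(-1,1)^3$, $b_0=b_1=b_2=dx$ and $s_0=3$. Impose $u_2=2$ and take $\bar u=(-1,-1,2)$. Let $u_{b,0}\equiv-1$. Put $u_{a,0}=-\infty$ on $\{\bar p\le1\}$ and $u_{a,0}=-1$ elsewhere. Let $\xi$ be smooth and nonincreasing, with $\xi=L$ on $(-\infty,-2]$ and $\xi=1$ on $[-1,\infty)$. The number $L>1$ is chosen below.

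Since $D_0=\bar p-1$, the measure $\lambda=\delta_{X_0}$ is a multiplier. The map $S$ is affine on a $U$-neighborhood of $\bar u$. Hence $\mathcal L_\lambda''v^2=\|v\|^2+\|z_v\|_{L^2(Q)}^2$, and $\bar u$ is a strict $U$-local minimizer.

Choose $x_\varepsilon$ with $|x_\varepsilon|^2=C_0\,\varepsilon\log(1/\varepsilon)$, and let
$$P_\varepsilon=(1-2\varepsilon,1-\varepsilon)\times\mathbb B_{\sqrt\varepsilon}(x_\varepsilon).$$
By the Gaussian upper bound we can fix $C_0\ge1$, independently of $L$, such that $P_\varepsilon\subset\{\bar p\le1\}$ for small $\varepsilon$. Put $L=64C_0$ and
$$h=\bigl(-\varepsilon^{-17/16}\mathbf 1_{P_\varepsilon},\ \varepsilon^{1/4},\ 0\bigr),\qquad y=S(\bar u+h).$$
Then $\bar u+h\in U_{\rm ad}$, and $\|h\|^2+\|h_0\|_{L^1}=O(\varepsilon^{3/8})$. The energy estimate gives $\|y\|_{L^2(Q)}\le C\|h\|$. Hence, for small $\varepsilon$,
$$j(\bar u+h)-j(\bar u)=-\varepsilon^{1/4}+O(\varepsilon^{3/8})<0 .$$

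It remains to prove feasibility. The function $w=\varepsilon^{1/4}t-y$ solves
$$\partial_tw-\nabla\cdot\xi(y)\nabla w=|h_0|,\qquad w(0)=0 .$$
So $w\ge0$, and $w=0$ for $t\le1-2\varepsilon$. Where $\varrho(X,X_0)\ge\varepsilon^2$, this gives $y\le\varepsilon^{1/4}\le y_b$.

Near $X_0$ we write the equation as
$$\partial_tw+LAw=|h_0|+Ag,\qquad g=\int_y^{\varepsilon^{1/4}t}(L-\xi(\theta))\,d\theta\in[0,3L].$$
Put $t_1=1-\varepsilon/2$. Let $\varphi$ solve $-\partial_t\varphi+LA\varphi=0$ with $\varphi(t_1,x)=\varepsilon^{-3/2}\varphi_0(x/\sqrt\varepsilon)$, where $\varphi_0\ge0$ is smooth, supported in the unit ball, and has integral one. The heat semigroup is an $L^1$-contraction, so $\|A\varphi(t)\|_{L^1(\Omega)}\le C/\varepsilon$. The Neumann kernel of the cube dominates the free heat kernel, so $\varphi\ge c'\varepsilon^{-3/2+2C_0/L}$ on $P_\varepsilon$. Testing on $(1-2\varepsilon,t_1)$ gives
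$$\int_\Omega w(t_1)\varphi(t_1)\,dx\ge c''\varepsilon^{-1/16+2C_0/L}-C=c''\varepsilon^{-1/32}-C .$$
Thus the supremum of $w(t_1)$ over $\mathbb B_{\sqrt\varepsilon}(0)$ tends to infinity.

For $t>1-\varepsilon$, the function $w$ is a nonnegative solution of a homogeneous uniformly parabolic equation. Harnack's inequality [22], whose constant depends only on $L$, shows that $w\ge1$ on $\{\varrho(X,X_0)\le\varepsilon^2\}$ for small $\varepsilon$. There $y\le0\le y_b$. So $\bar u+h$ is feasible, and $\|h\|\to0$ completes the proof. ∎
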